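# Beyond the entanglement-of-formation bound for feedback-assisted classical communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilde recently bounded the classical capacity $C_\leftarrow$ of a finite-dimensional quantum channel with classical feedback by an entanglement-of-formation quantity $U_{\rm F}$. We prove three sharper converses in the same model, with vanishing error and no initial entanglement. First, if one Kraus operator has weight at least $1-\varepsilon$ on every input, then $C_\leftarrow$ exceeds the Holevo information by $O(\varepsilon)$, with a constant depending only on the dimensions. This determines the $\varepsilon\ln(1/\varepsilon)$ term of the capacity, which $U_{\rm F}$ misses for qubit depolarizing and amplitude-damping noise. Second, in every dimension, including the qubit, we determine $C_\leftarrow$ exactly for an interval of depolarizing channels that are not entanglement breaking. The interval adjoins the entanglement-breaking threshold, and we do not compute its length. Third, $C_\leftarrow<U_{\rm F}$ for every qubit depolarizing probability $0<p<2/3$ and every damping probability $0<\gamma<1$.

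## 1 Introduction

### 1.1 Background and motivation

Classical feedback does not increase the classical capacity of an entanglement-breaking channel [BN05]. For other channels it can [SS09], because the parties can store entanglement during some uses and spend it during others. Ding et al. asked whether this helps for the depolarizing channel [DKQSW23].

Wilde [W26] valued the stored entanglement at its entanglement of formation $E_{\rm F}$ and proved that

$$
C_\leftarrow(\mathcal N)\le U_{\rm F}(\mathcal N):=\sup_{(p_x,\rho^x)_x}\Big\{\chi\big((p_x,\mathcal N(\rho^x))_x\big)+\sum_xp_xf_{\mathcal N}(\rho^x)\Big\}.
$$

Here $f_{\mathcal N}(\rho)$ is the entanglement of formation between the output and a reference purifying $\rho$.

This valuation is too generous in two regimes. Under weak qubit noise of strength $\varepsilon$, the Holevo information can fall by order $\varepsilon\ln(1/\varepsilon)$ while $f_{\mathcal N}$ falls by only $O(\varepsilon)$. Also, an input with a small eigenvalue $\delta$ can be credited with entanglement of order $\delta\ln(1/\delta)$ while losing only $O(\delta)$ in Holevo information. The second effect keeps $U_{\rm F}$ above the unassisted qubit depolarizing capacity for all $0<p<2/3$ [W26, Proposition 7.2].

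### 1.2 Summary of results

Let $\chi(\mathcal N)$ be the Holevo information, which is achievable without feedback. Write $\mathcal D_{p,d}(\rho)=(1-p)\rho+pI/d$, and let $\mathcal A_\gamma$ be the amplitude damping channel. Logarithms are natural, and $h$ is the binary entropy.

**Low noise (Theorem 3.6).** Every channel with a Kraus operator satisfying $K_0^\dagger K_0\ge(1-\varepsilon)I$ obeys

$$
\chi(\mathcal N)\le C_\leftarrow(\mathcal N)\le\chi(\mathcal N)+c\,\varepsilon,
$$

where $c$ depends only on the input and output dimensions. In particular, as the noise tends to zero,

$$
C_\leftarrow(\mathcal D_{p,2})=\ln2-\frac p2\ln\frac1p+O(p),\qquad
C_\leftarrow(\mathcal A_\gamma)=\ln2-\frac\gamma4\ln\frac1\gamma+O(\gamma).\tag{1.1}
$$

For these channels $U_{\rm F}$ gives only $\ln2-O(p)$ and $\ln2-O(\gamma)$.

**Exact capacity (Theorem 4.2).** For every $d\ge2$ there is $p_d<d/(d+1)$ such that

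$$
C_\leftarrow(\mathcal D_{p,d})=\chi(\mathcal D_{p,d})\qquad(p_d\le p\le1).
$$

The channel is entanglement breaking only for $p\ge d/(d+1)$.

**Intermediate noise (Section 5).** We have $C_\leftarrow<U_{\rm F}$ for $\mathcal D_{p,2}$ whenever $0<p<2/3$, and for $\mathcal A_\gamma$ whenever $0<\gamma<1$. At $p=0.1$, an explicit formula lowers the upper bound from $0.7897$ to $0.781$ bits.

All these results are weak converses. They do not determine the depolarizing feedback capacity for every $p$.

### 1.3 Relation to prior work

The potential method comes from [DQSW19, W26], and the expression $U_{\rm F}$ from [WY16]. Additivity of $E_{\rm F}$ for qubit–qudit states [AF26], applied to product ensembles, shows that regularizing $U_{\rm F}$ does not lower it for qubit channels. Our qubit results therefore also improve the regularized bound of [W26]. Without feedback, the capacity equals $\chi$ for depolarizing channels [K03] and for channels with sufficiently low noise [ZF26].

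Section 3 adapts the gentle-testing argument of Li and Winter [LW14], which builds on [BCY11]. Sums of an entropy and a relative entropy of entanglement appear in [LPSW05]. Domination by entanglement-breaking maps is used for adaptive converses in [CMH17].

Section 4 uses conditional mutual information as in squashed entanglement [CW04, TGW14]. The principle that information shared by many environment fragments is nearly classical comes from quantum Darwinism [BPH15]. We need, and prove, a version with no additive error. Our quadratic representations of entropy are of the kind developed in [Ko86, LR99]. One step is a variant of the mean-square bound for the pretty good measurement [MLW25].

Wilde already considered rescaling the entanglement term and showed that this cannot give the exact depolarizing capacity. Section 5 shows that it still lowers his bound.

### 1.4 Organization

Section 2 fixes the model and a general converse lemma. Sections 3, 4, and 5 treat low noise, the exact depolarizing capacity, and intermediate noise. Section 6 concludes.

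## 2 Notation, communication model, and a general converse

### 2.1 States and information quantities

All quantum systems are finite dimensional. We identify pure states with their projectors and write $\|\cdot\|$ for the operator norm. We often use $T_{AC}\le d_A\,I_A\otimes T_C$, valid for $T_{AC}\ge0$.

Put $S_{\mathcal N}(\rho)=S(\mathcal N(\rho))$ and $j_{\mathcal N}=S_{\mathcal N}-f_{\mathcal N}$. Then $j_{\mathcal N}(\rho)=\max_YI(Y;B)$, where $Y$ records the index in a Kraus representation of $\mathcal N$. With a hat denoting the convex envelope,

$$
\chi(\mathcal N)=\max_\rho\,[S_{\mathcal N}-\widehat S_{\mathcal N}](\rho),\qquad
U_{\rm F}(\mathcal N)=\max_\rho\,[S_{\mathcal N}-\widehat j_{\mathcal N}](\rho).\tag{2.1}
$$

Define $|Z|_s^2=(1-s)Z^\dagger Z+sZZ^\dagger$. For Hermitian $X$ and $\omega_t=\omega+tX>0$,

$$
\frac{d^2}{dt^2}\operatorname{Tr}\omega_t\ln\omega_t
=\int_0^1\max_Z\big\{2\operatorname{Re}\operatorname{Tr}XZ-\operatorname{Tr}\omega_t|Z|_s^2\big\}\,ds.\tag{2.2}
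$$

Indeed, in an eigenbasis of $\omega_t$ the maximum is $\sum_{ij}|X_{ij}|^2/((1-s)\lambda_j+s\lambda_i)$. Integration gives the divided differences of the logarithm.

### 2.2 The feedback-assisted task

We use the model of [W26, Section 2.3]. Alice sends a uniform message $W$ with $M$ values through $n$ uses of $\mathcal N:A\to B$. Bob may send unlimited classical feedback. Both parties have quantum memory, and they share no initial entanglement.

We dilate every operation and let each party keep whatever it would discard. For each message, the state of Alice, Bob, and the environment is then pure and initially product. There are three kinds of *free step*:

- Alice applies an isometry, which may depend on the message.
- Bob applies an isometry, independent of the message.
- One of Bob's registers is copied in its standard basis to Alice and to the environment.

Before a channel use, the three laboratories are $A'A$, $B'$, and $E'$. A Stinespring isometry $V:A\to BE$ changes them to $A'$, $B'B$, and $E'E$.

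### 2.3 From a one-step inequality to a converse

A *reserve* $\mathcal R$ assigns a nonnegative number to each message and each stage of a protocol. It starts at zero and does not increase in free steps. We write $\Delta\mathcal R$ for its change during a channel use.

**Lemma 2.1.** Let $g$ be a convex function of the input state. Suppose that every protocol has a reserve such that, for each message and each use,

$$
S(B|B')-\Delta\mathcal R\ge g(\rho_A).\tag{2.3}
$$

Then $C_\leftarrow(\mathcal N)\le U:=\sup_\rho[S_{\mathcal N}(\rho)-g(\rho)]$.

*Proof.* Consider the potential $I(W;B')+\mathbb E_m\mathcal R$. It starts at zero and does not increase in free steps. Let $\bar\rho$ be the average input at a given use. The potential then increases by

$$
I(W;B|B')+\mathbb E_m\Delta\mathcal R\le S_{\mathcal N}(\bar\rho)-\mathbb E_m\big[S(B|B')-\Delta\mathcal R\big]\le U.
$$

Fano's inequality gives $(1-P_{\rm err})\ln M\le nU+\ln2$. ∎

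## 3 A potential on the environment and low-noise channels

Our first reserve is built from Alice's entanglement with the environment. At low noise, a channel use creates very little of this entanglement.

### 3.1 Monotonicity under feedback

Let $E_R(A;C)_\omega=\min_\tau D(\omega\|\tau)$, with the minimum over separable states, and let $E_R^\infty$ be its regularization. The first lemma follows the argument of [LW14, Theorem 1].

**Lemma 3.1.** If $\tau_{AC}\ge0$ is separable and $D(\omega\|\tau)<\infty$, then

$$
E_R^\infty(A;C)_\omega\le D(\omega\|\tau)-D(\omega_C\|\tau_C).
$$

*Proof.* The right side is invariant under scaling, so normalize $\tau$. The quantum Stein lemma [HP91] gives binary projective measurements on $C^n$ whose outcome laws $u_n,v_n$ under $\omega^{\otimes n},\tau^{\otimes n}$ satisfy $D(u_n\|v_n)\ge nD(\omega_C\|\tau_C)-o(n)$.

Let $\mathcal P_n$ be the corresponding pinching. The conditional states of $\tau^{\otimes n}$ are separable. Data processing and convexity of $E_R$ therefore give

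$$
nD(\omega\|\tau)\ge D(u_n\|v_n)+E_R(\mathcal P_n(\omega^{\otimes n})).
$$

A local binary pinching lowers $E_R$ by at most $\ln2$ [HHHO05]. Divide by $n$ and take the limit. ∎

Define $\mathsf R(A|C)=S(A|C)+E_R^\infty(A;C)$.

**Lemma 3.2.** The quantity $\mathsf R(\text{Alice}\,|\,\text{environment})$ is a reserve. At a channel use,

$$
S(B|B')-\Delta\mathsf R=S(E|E')-\big[E_R^\infty(A';E'E)-E_R^\infty(A'A;E')\big].\tag{3.1}
$$

*Proof.* Lemma 3.1 and nonnegativity of relative entropy give

$$
\mathsf R(A|C)_\omega=\lim_{n\to\infty}\frac1n\inf_\tau\operatorname{Tr}\omega^{\otimes n}(\ln\tau_{C^n}-\ln\tau_{A^nC^n}),
$$

where $\tau$ ranges over positive definite separable states. Such states satisfy $\tau\le I\otimes\tau_{C^n}$, so $\mathsf R\ge0$.

Tensoring $\tau$ with a maximally mixed state shows that $\mathsf R(A|CY)\le\mathsf R(A|C)$, which is [BCY11, Lemma 1]. If $Y$ is classical, giving Alice a copy changes neither term of $\mathsf R(A|CY)$. Thus feedback cannot increase $\mathsf R$. Local isometries preserve it, and it is initially zero.

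Finally, purity gives $S(A'|E'E)-S(A'A|E')=S(B|B')-S(E|E')$, which proves (3.1). ∎

### 3.2 The channel step

The entropy $S(E|E')$ in (3.1) can be unusually small when $A$ is entangled with $E'$. We will show that the channel then destroys enough of that entanglement to compensate.

Call a completely positive map entanglement breaking if it has measure-and-prepare form. It need not preserve trace.

**Lemma 3.3.** Let $\mathcal J:A\to C$ be a channel, and let $\mathcal E$ be entanglement breaking with $\mathcal E-\mathcal J$ completely positive. For $G_{CE'}>0$, let $\nu$ be the largest expectation of $\mathcal E^\dagger(G)$ in a product state of $AE'$. Then

$$
E_R^\infty(A';CE')_{\mathcal J(\rho)}-E_R^\infty(A'A;E')_\rho\le\ln\nu-\operatorname{Tr}\mathcal J(\rho)\ln G.
$$

*Proof.* Put $\omega=\mathcal J(\rho)$. Let $\tau$ attain $E_R(\rho^{\otimes n})$, and put $\tau'=\mathcal E^{\otimes n}(\tau)$. This operator is separable across $A'^n:C^nE'^n$ and dominates $\mathcal J^{\otimes n}(\tau)$. Hence $D(\omega^{\otimes n}\|\tau')\le E_R(\rho^{\otimes n})$.

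The operator $\mathcal E^\dagger(G)$ is a sum of tensor products of positive operators. Contracting one pair $AE'$ of a separable state with it leaves a separable operator of trace at most $\nu$. Induction gives $\operatorname{Tr}\tau'G^{\otimes n}\le\nu^n$. The Gibbs variational principle and the Golden–Thompson inequality now yield

$$
D(\omega_{CE'}^{\otimes n}\|\tau'_{C^nE'^n})\ge n\operatorname{Tr}\omega\ln G-n\ln\nu.
$$

Apply Lemma 3.1 to $\omega^{\otimes n}$ and $\tau'$, divide by $n$, and let $n\to\infty$. ∎

### 3.3 Two low-noise estimates

Suppose that $K_0^\dagger K_0\ge(1-\varepsilon)I$. Write $V=\sum_aK_a\otimes|a\rangle_E$ with $d_E\le d_Ad_B+1$. Put $P^\perp=|0\rangle\langle0|_E$ and $P=I-P^\perp$, so that $\|PV\|^2\le\varepsilon$.

In this section $\varepsilon$ is sufficiently small. Implied constants depend only on $d_A$, $d_B$, and the number $w$ below. In particular, they do not depend on the memories.

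**Lemma 3.4.** Fix $w>0$. For each state $\rho_{AE'}$ with $\rho_{E'}>0$, there is $\Omega_{AE'}\ge0$ such that

1. $\operatorname{Tr}\rho\,\Omega\le S(E|E')+O(\varepsilon)$;
2. $\operatorname{Tr}(\phi\otimes\beta)\Omega\ge S_{\mathcal N}(\phi)-O(\varepsilon)$ for all pure $\phi_A,\beta_{E'}$;
3. $\|\Omega\|\le w$ and $\operatorname{Tr}(I_A\otimes\rho_{E'})\Omega^2=O(\varepsilon)$.

*Proof.* **Construction.** Let $\omega_{EE'}$ be the output state and $\sigma=I_E\otimes\rho_{E'}$. We have $\langle0|\omega|0\rangle\le\rho_{E'}$ and $\operatorname{Tr}_E P\omega P\le\varepsilon\rho_{E'}$. Consequently,

$$
\|P^\perp\sigma^{-1/2}\omega^{1/2}\|\le1,\qquad \|P\sigma^{-1/2}\omega^{1/2}\|^2=O(\varepsilon).\tag{3.2}
$$

Let $\mathsf M(Z)=\sigma Z\omega^{-1}$ act on Hilbert–Schmidt operators whose right support lies in $\operatorname{supp}\omega$. It is positive definite and commutes with left multiplication by $P$. With $\xi=P\omega^{1/2}$ and $\xi_0=P^\perp\omega^{1/2}$,

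$$
S(E|E')=\langle\xi,\ln\mathsf M\,\xi\rangle+\langle\xi_0,\ln\mathsf M\,\xi_0\rangle.
$$

By (3.2), $\langle\xi_0,\mathsf M^{-1}\xi_0\rangle\le1$ and $\langle\xi,\mathsf M^{-1}\xi\rangle=O(\varepsilon)$. Use $\ln x\ge\ln(1+x)-1/x$ in the first term and $\ln x\ge1-1/x$ in the second. This gives

$$
S(E|E')\ge\langle\xi,\ln(1+\mathsf M)\xi\rangle-O(\varepsilon).\tag{3.3}
$$

The identity $(1+x)^{-1}=\int_{\mathbb R}x^{-1/2+it}\,dt/(2\cosh\pi t)$ shows that $(1+s\mathsf M)^{-1}\xi=X_s\omega^{1/2}$, where

$$
X_s=\int_{\mathbb R}\frac{s^{-1/2+it}}{2\cosh\pi t}\,\sigma^{it}P\sigma^{-1/2}\omega^{1/2-it}\,dt,\qquad \|X_s\|^2=O(\varepsilon/s).
$$

For $0<s\le1$, define

$$
\Omega_s=V^\dagger(P-X_s)^\dagger(P-X_s)V+s\,I_A\otimes\operatorname{Tr}_EX_sX_s^\dagger,\qquad
\Omega=\int_{L\varepsilon}^1\Omega_s\,\frac{ds}s.
$$

Since $\|\Omega_s\|=O(\varepsilon/s)$, we can fix a constant $L$ so large that $\|\Omega\|\le w$ and $\|X_s\|\le1$ on the integration range.

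**Property 1.** With $\zeta=(1+s\mathsf M)^{-1}\xi$,

$$
\operatorname{Tr}\rho\,\Omega_s=\|\xi-\zeta\|_2^2+s\langle\zeta,\mathsf M\zeta\rangle
=\Big\langle\xi,\frac{s\mathsf M}{1+s\mathsf M}\xi\Big\rangle\le\varepsilon.\tag{3.4}
$$

Integrating the equality gives $\operatorname{Tr}\rho\,\Omega\le\langle\xi,\ln(1+\mathsf M)\xi\rangle$. Now use (3.3).

**Property 2.** We have

$$
(P-X_s)V=(I-X_s)PV-X_sP^\perp V.\tag{3.5}
$$

Let $Q$ project $B$ onto the orthogonal complement of $K_0|\phi\rangle$, and put $v=\operatorname{Tr}Q\mathcal N(\phi)\le\varepsilon$. Apply (3.5) to $|\phi\rangle|\beta\rangle$ and then apply $Q$. The last term vanishes, so $\operatorname{Tr}(\phi\otimes\beta)\Omega_s\ge(1-2\|X_s\|)v$. Integration gives

$$
\operatorname{Tr}(\phi\otimes\beta)\Omega\ge v\ln(1/\varepsilon)-O(\varepsilon).
$$

On the other hand, $S_{\mathcal N}(\phi)\le h(v)+v\ln d_B\le v\ln(1/\varepsilon)+O(\varepsilon)$.

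**Property 3.** Put $x_s=\langle0|X_s^\dagger X_s|0\rangle$, an operator on $E'$. The first term on the right of (3.5) has norm $O(\sqrt\varepsilon)$. Thus (3.4) implies $\operatorname{Tr}\rho(K_0^\dagger K_0\otimes x_s)=O(\varepsilon)$, and hence $\operatorname{Tr}\rho_{E'}x_s=O(\varepsilon)$.

Using (3.5) again gives $\operatorname{Tr}(I\otimes\rho_{E'})\Omega_s=O(\varepsilon)$. Since $\Omega_s^2\le\|\Omega_s\|\Omega_s$,

$$
\|\Omega_s(I\otimes\rho_{E'})^{1/2}\|_2=O(\varepsilon/\sqrt s).
$$

The integral of this bound against $ds/s$ is $O(\sqrt\varepsilon)$. ∎

Fix a finite POVM $(\Lambda_y)_y$ on $B$ whose elements are positive definite and span the Hermitian operators. Define

$$
N_y=K_0^\dagger\Lambda_yK_0,\qquad \mathcal J_y(X)=\operatorname{Tr}_B[\Lambda_yVXV^\dagger].
$$

Discarding $Y$ from the channel $\mathcal J=\bigoplus_y\mathcal J_y:A\to YE$ gives the complementary channel.

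**Lemma 3.5.** There are entanglement-breaking maps $\mathcal E_y$ such that $\mathcal E_y-\mathcal J_y$ is completely positive and has norm $O(\varepsilon)$.

*Proof.* The map $X\mapsto X+I\operatorname{Tr}X=d_A(d_A+1)\int\phi\operatorname{Tr}(\phi X)\,d\phi$ is entanglement breaking. The operators $N_y$ are uniformly positive definite. Hence a constant $0<a<1$ makes every $N_y'=N_y-a^2(N_y+2I\operatorname{Tr}N_y)$ positive. With $T_\pm=aP^\perp\pm a^{-1}P$, put

$$
\mathcal E_y(X)=T_+\mathcal J_y(X+I\operatorname{Tr}X)T_++(\operatorname{Tr}X)\,T_-\mathcal J_y(I)T_-+\operatorname{Tr}(N'_yX)P^\perp.
$$

Each term is entanglement breaking. Comparing blocks gives

$$
(\mathcal E_y-\mathcal J_y)(X)=(a^{-2}-1)P\mathcal J_y(X)P+2a^{-2}(\operatorname{Tr}X)P\mathcal J_y(I)P.
$$

This map is completely positive, and its norm is $O(\varepsilon)$ because $\|PV\|^2\le\varepsilon$. ∎

### 3.4 The low-noise converse

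**Theorem 3.6.** For each $d_A,d_B$ there is a constant $c$ with the following property. If $\mathcal N:A\to B$ has a Kraus operator with $K_0^\dagger K_0\ge(1-\varepsilon)I$, where $\varepsilon>0$, then

$$
C_\leftarrow(\mathcal N)\le\chi(\mathcal N)+c\,\varepsilon.
$$

*Proof.* Since $C_\leftarrow\le\ln d_B$ [DQSW19], we may assume that $\varepsilon$ is small.

There is an output state $\sigma_*$ with $D(\mathcal N(\rho)\|\sigma_*)\le\chi$ for every $\rho$ [SW01]. The operator $H=-\mathcal N^\dagger(\ln\sigma_*)-\chi I$ therefore satisfies

$$
S_{\mathcal N}(\rho)-\chi\le\operatorname{Tr}\rho H\le S_{\mathcal N}(\rho).\tag{3.6}
$$

Pure inputs give $H\le O(\varepsilon\ln(1/\varepsilon))I$. The input $I/d_A$ gives $\operatorname{Tr}H\ge-O(\varepsilon\ln(1/\varepsilon))$, because $S(B)\ge\ln d_A-S(E)$ and $\chi\le\ln d_A$. In particular, $\|H\|=O(\sqrt\varepsilon)$.

At a channel use, restrict $E'$ to the support of its state and take $\Omega$ from Lemma 3.4. The operator $R=H-\Omega$ has expectation at most $O(\varepsilon)$ in every product state.

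Since $K_0$ has a bounded left inverse and the $\Lambda_y$ span, we can write

$$
R=\sum_yN_y\otimes R_y,\qquad R_y=\operatorname{Tr}_A[(D_y\otimes I)R],
$$

with Hermitian $D_y$ bounded in terms of the dimensions. Choose $w$, depending only on the dimensions, so that $\|R_y\|\le1/2$ for small $\varepsilon$. Property 3 gives $\sum_y\operatorname{Tr}\rho_{E'}R_y^2=O(\varepsilon)$.

Apply Lemma 3.3 with $\mathcal E=\bigoplus_y\mathcal E_y$ and $G=\bigoplus_yI_E\otimes(I+R_y)$. Both $\mathcal E_y^\dagger(I)$ and $\mathcal J_y^\dagger(I)$ equal $N_y+O(\varepsilon)$. Thus $\mathcal E^\dagger(G)=I+R+O(\varepsilon)$, and $\ln\nu\le O(\varepsilon)$. The inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives

$$
\operatorname{Tr}\mathcal J(\rho)\ln G\ge\operatorname{Tr}\rho R-O(\varepsilon).
$$

Discarding $Y$ cannot increase $E_R^\infty$. Equation (3.1) and Property 1 therefore yield

$$
S(B|B')-\Delta\mathsf R\ge S(E|E')+\operatorname{Tr}\rho(H-\Omega)-O(\varepsilon)\ge\operatorname{Tr}\rho_AH-O(\varepsilon).
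$$

Lemma 2.1 and (3.6) finish the proof. ∎

The theorem applies to $\mathcal D_{p,2}$ with $\varepsilon=3p/4$ and to $\mathcal A_\gamma$ with $\varepsilon=\gamma$. Let $\mathsf H(x)$ be the entropy of a qubit state with determinant $x$. The standard formulas, recalled in [W26], are

$$
\chi(\mathcal D_{p,2})=\ln2-h(p/2),\qquad
\chi(\mathcal A_\gamma)=\max_{0\le t\le1}\big[h((1-\gamma)t)-\mathsf H(\gamma(1-\gamma)t^2)\big].\tag{3.7}
$$

Since $\mathsf H(x)=x\ln(1/x)+O(x)$, they give (1.1). In comparison, [W26] gives

$$
U_{\rm F}(\mathcal D_{p,2})\ge\mathsf H\big((1-3p/2)^2/4\big)=\ln2-O(p),\qquad
U_{\rm F}(\mathcal A_\gamma)=\mathsf H((1-\gamma)/4)=\ln2-O(\gamma).
$$

## 4 A divided environment and the depolarizing channel

An exact result allows no additive loss per use. We divide the environment into $k$ fragments and use the conditional mutual information given one fragment as the reserve. Both the growth of the reserve and the slack in (2.3) will be controlled by the same quantity,

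$$
\mu(C)=\inf\sum_\lambda p_\lambda\big(1-\|\rho_A^\lambda\|\big).
$$

The infimum is over measurements on $C$, with outcome probabilities $p_\lambda$ and conditional states $\rho_A^\lambda$. Thus $\mu(C)$ is small when $C$ holds a classical label for a nearly pure input.

### 4.1 A quadratic representation of the output entropy

Fix $d$ and put $p_*=d/(d+1)$. Let $S_p$ be the output entropy of $\mathcal D_{p,d}$ on a pure input. For a state $\rho_{AC}$, define

$$
\ell_p(C)=S(B|C)_{\mathcal D_{p,d}(\rho)}-S_p,\qquad \ell_*=\ell_{p_*}.
$$

By continuity, we may assume $\rho>0$ when proving inequalities for these quantities. Put $\sigma=I_A\otimes\rho_C$ and

$$
Q_{t,s}(Z)=(1+t)\operatorname{Tr}\rho\,|I-Z|_s^2+\operatorname{Tr}(\sigma-\rho)|Z|_s^2,\qquad
L_{t,s}(C)=\min_{Z\text{ on }AC}Q_{t,s}(Z).
$$

The channel output is $(\sigma+x\rho)/(d+x)$, where $x=d(1-p)/p$. Therefore

$$
(d+x)\ell_p(C)=(1+x)\ln(1+x)-\operatorname{Tr}(\sigma+x\rho)[\ln(\sigma+x\rho)-\ln\sigma].
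$$

The right side and its derivative vanish at $x=0$. Apply (2.2) to its second derivative at $t$, replacing $Z$ by $Z/(1+t)$. Taylor's formula gives

$$
(d+x)\ell_p(C)=\int_0^x\frac{x-t}{(1+t)^2}\int_0^1L_{t,s}(C)\,ds\,dt.\tag{4.1}
$$

The threshold $p_*$ corresponds to $x=1$. For $x>1$, the ratio $(1-t)_+/(x-t)$ is nonincreasing in $t$, while $L_{t,s}$ is nondecreasing. Chebyshev's integral inequality consequently gives

$$
\ell_p(C)\ge r_p\,\ell_*(C)\qquad(0<p<p_*),\tag{4.2}
$$

where $r_p>0$ depends only on $p$ and $d$.

### 4.2 Extracting a classical label

The next lemma is the main estimate. We write $\mathbb E_i$ for the average over $i=1,\dots,k$.

**Lemma 4.1.** There are $k\ge2$ and $c_1,c_2>0$, depending only on $d$, such that every state on $AB'F_1\cdots F_k$ satisfies

$$
\ell_*(B')+c_1\,\mathbb E_i\big[\ell_*(F_i)-\ell_*(B'F_i)\big]\ge c_2\,\mu(B').
$$

*Proof.* Let $\rho>0$ be the global state, $\sigma=I_A\otimes\operatorname{Tr}_A\rho$, and $\langle Z\rangle=\operatorname{Tr}\rho Z$. Fix $t\in[0,1]$ and omit it from the notation. The quadratic part of $Q_s$ is

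$$
[Z]_s^2=\operatorname{Tr}(\sigma+t\rho)|Z|_s^2,
$$

with associated real inner product $[\cdot,\cdot]_s$. Note that $\sigma\le\sigma+t\rho\le(1+d)\sigma$. For Hermitian $Z$, the norm does not depend on $s$, and we write $[Z]$.

The function $s\mapsto L_s(C)$ is concave. It is symmetric about $1/2$, because $Q_s(Z^\dagger)=Q_{1-s}(Z)$. Thus it is largest at $1/2$, where the minimizer $Z_C$ is Hermitian. Define

$$
b_s=L_s(B'),\qquad f_s=\mathbb E_iL_s(F_i),\qquad m_s=\mathbb E_iL_s(B'F_i),\qquad J_s=f_s-m_s.
$$

Enlarging $C$ lowers $L_s(C)$, so $J_s\ge0$ and $f_s\le b_s+J_s$. By (4.1), it suffices to prove, with constants independent of $t$, that

$$
\int_0^{1/2}(b_s+c_1J_s)\,ds\ge c\,\mu(B'),\qquad c>0.\tag{4.3}
$$

We will choose $s_0\in(0,1/8]$ at the end. Set $u=\lceil(1+d)/s_0\rceil$ and $k=2d^2u$. All implied constants in this proof depend only on $d$, and not on $s_0$ or $k$.

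**Step 1: a label in the environment.** Fix $s\in[s_0,1/2]$. We claim that there are a projective measurement $(\Pi_\lambda)_\lambda$ on $F_1\cdots F_k$ and pure states $\phi_\lambda$ such that

$$
0\le1-\langle P\rangle\le f_s,\qquad P=\sum_\lambda\phi_\lambda\otimes\Pi_\lambda.\tag{4.4}
$$

Let $e_\alpha$, for $1\le\alpha\le2d^2$, run over an orthonormal Hermitian operator basis on $A$ and its multiples by the imaginary unit. Every operator has the form $Z=\sum_\alpha e_\alpha\otimes z_\alpha$ with Hermitian $z_\alpha$, and

$$
2s\sum_\alpha\langle z_\alpha^2\rangle\le[Z]_s^2\le2(1+d)\sum_\alpha\langle z_\alpha^2\rangle.
$$

Let $Z^i$ attain $L_s(F_i)$. Put $\bar Z=\mathbb E_iZ^i$ and $v=\mathbb E_i\sum_\alpha\langle(z^i_\alpha-\bar z_\alpha)^2\rangle$. Since $Q_s$ is quadratic, $Q_s(\bar Z)\le f_s-2sv$.

Partition the fragments at random into $2d^2$ groups of size $u$, indexed by $\alpha$. Let $\hat z_\alpha$ be the mean of $z^i_\alpha$ over group $\alpha$. Then $\mathbb E\hat Z=\bar Z$. The variance bound for sampling without replacement gives

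$$
\mathbb E\,Q_s(\hat Z)\le f_s-2sv+2(1+d)v/u\le f_s.
$$

Fix a partition with $Q_s(\hat Z)\le f_s$. The operators $\hat z_\alpha$ act on disjoint systems, so they have joint spectral projectors $\Pi_\lambda$.

In block $\lambda$, the operator $\hat Z$ acts only on $A$. Let $r_j$ be the eigenvalues of the conditional state $\rho_A^\lambda$. The minimum of the quadratic form for that state is

$$
\sum_j\frac{(1+t)r_j(1-r_j)}{1+tr_j}\ge1-\sum_jr_j^2\ge1-\max_jr_j.
$$

Taking $\phi_\lambda$ to be a top eigenvector proves (4.4).

**Step 2: one error parameter.** Put

$$
T=\int_{s_0}^{1/2}(b_s+2J_s)\,ds.
$$

On this interval $0\le f_s\le b_s+J_s$. Hence the integrand dominates each of $f_s$, $J_s$, and $|b_s|$.

A concave function $a$ obeys $a(\tfrac12)\le2a(\tfrac12-y)-a(\tfrac12-2y)$. Averaging over $y\in[0,1/8]$ gives $a(\tfrac12)\le20\int_{1/4}^{1/2}|a|$. Also, $-m_{1/2}\le-m_s\le J_s$ for $s\in[s_0,1/2]$. Therefore

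$$
b_{1/2}\le20T,\qquad f_{1/2}\le20T,\qquad b_{1/2}\ge m_{1/2}\ge-4T.\tag{4.5}
$$

Use $(Z_{B'}+Z_{F_i})/2$ as a trial operator for $L_{1/2}(B'F_i)$. The parallelogram identity gives

$$
\mathbb E_i[Z_{B'}-Z_{F_i}]^2\le2b_{1/2}+2f_{1/2}-4m_{1/2}\le96T.\tag{4.6}
$$

**Step 3: transferring the label to Bob.** Take $P$ from Step 1 at $s=1/2$. Then $\delta:=1-\langle P\rangle\le20T$. The Hermitian operator $X=Z_{B'}-P$ commutes with every $\Pi_\lambda$. Expanding $Q_{1/2}(P+X)$ gives

$$
b_{1/2}=(2+t)\delta+[X]^2-2(1+t)\operatorname{Re}\langle(I-P)X\rangle+2\operatorname{Re}\operatorname{Tr}(\sigma-\rho)PX.
$$

Let $e=I_A\otimes\operatorname{Tr}_A(PX)$. In each block $PXP=Pe$, so

$$
\operatorname{Tr}(\sigma-\rho)PX=\langle(I-P)e\rangle-\langle PX(I-P)\rangle.
$$

Both $e^2$ and $PX^2P$ are at most $I_A\otimes\operatorname{Tr}_AX^2$, whose expectation is at most $[X]^2$. Moreover, $\langle X^2\rangle\le d[X]^2$. Cauchy–Schwarz gives $b_{1/2}\ge[X]^2-O(\sqrt\delta)[X]$. Hence $[X]^2=O(T)$.

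Let $\beta_\lambda$ be the unnormalized state of $B'$ for outcome $\lambda$, and put $\beta=\sum_\lambda\beta_\lambda$. Measure $B'$ with the POVM $(\beta^{-1/2}\beta_{\lambda'}\beta^{-1/2})_{\lambda'}$.

In an orthonormal Hermitian basis, write $Z_{B'}=\sum_ae_a\otimes z_a$ and $\sum_\lambda\phi_\lambda\otimes\beta_\lambda=\sum_ae_a\otimes R_a$. The joint outcomes $\lambda,\lambda'$ satisfy

$$
\mathbb E\operatorname{Tr}\phi_\lambda\phi_{\lambda'}=\sum_a\|\beta^{-1/4}R_a\beta^{-1/4}\|_2^2
\ge\sum_a\big(2\operatorname{Tr}R_az_a-\operatorname{Tr}\beta z_a^2\big)=1-\operatorname{Tr}\sigma X^2.
$$

Here we completed a square and used $\|\beta^{1/4}z\beta^{1/4}\|_2^2\le\operatorname{Tr}\beta z^2$. Pure states satisfy $I-\phi'\le2(I-\phi)+2(1-\operatorname{Tr}\phi\phi')I$. It follows that

$$
\mu(B')\le2\delta+2[X]^2=O(T).\tag{4.7}
$$

**Step 4: the interval $s<s_0$.** For $C\in\{B',F_1,\dots,F_k\}$, write the minimizer for $L_s(C)$ as $Z_C+X_{C,s}$. Since $Z_C$ is Hermitian, $Q_s(Z_C)=L_{1/2}(C)$. Thus

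$$
\Gamma_C(s):=L_{1/2}(C)-L_s(C)=[X_{C,s}]_s^2.
$$

The linear term of $Q_s$ at $Z_C$, restricted to operators on $AC$, is affine in $s$ and vanishes at $1/2$. Diagonalize the two real forms $[\cdot]_0^2$ and $[\cdot]_1^2$ simultaneously. There are then numbers $a_j,a_j'>0$ and real $y_j$ such that, with $w_j(s)=(1-s)a_j+sa'_j$,

$$
\Gamma_C(s)=(1-2s)^2\sum_j\frac{y_j^2}{w_j(s)},\qquad
[X_{C,s}]_0^2=(1-2s)^2\sum_j\frac{a_jy_j^2}{w_j(s)^2}.
$$

The derivative of $s/w_j(s)$ is $a_j/w_j(s)^2$. Hence $\int_0^z[X_{C,s}]_0^2\,ds\le4z\,\Gamma_C(z)$ for $z\le1/4$. Averaging over $z\in[s_0,2s_0]$ gives

$$
\int_0^{s_0}[X_{C,s}]_0^2\,ds\le8\int_{s_0}^{2s_0}\Gamma_C(z)\,dz.\tag{4.8}
$$

On the latter interval, (4.4) and (4.5) give

$$
\mathbb E_i\Gamma_{F_i}(z)\le20T,\qquad \Gamma_{B'}(z)\le20T+J_z.\tag{4.9}
$$

Now use $Z_{F_i}+X_{F_i,s}+X_{B',s}$ as a trial operator for $L_s(B'F_i)$. Expanding the quadratic gives

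$$
L_s(B'F_i)\le L_s(F_i)-\Gamma_{B'}(s)+2\,[Z_{F_i}-Z_{B'}+X_{F_i,s},\,X_{B',s}]_s.\tag{4.10}
$$

The contribution of $Z_{F_i}-Z_{B'}$ is at most $\frac12\Gamma_{B'}(s)+2[Z_{F_i}-Z_{B'}]^2$.

For the other contribution, expand $X_{F_i,s}=\sum_ae_a\otimes x_a$ and $X_{B',s}=\sum_be_b\otimes x'_b$ in an orthonormal Hermitian basis. The coefficients act on different systems, so $x'_bx_a^\dagger=x_a^\dagger x'_b$. Every term of their inner product therefore has the form $\operatorname{Re}\langle O_{ab}\otimes x_a^\dagger x_b'\rangle$, with $\|O_{ab}\|=O(1)$. Cauchy–Schwarz bounds the inner product by $O([X_{F_i,s}]_0[X_{B',s}]_0)$.

Average (4.10) over $i$ and use (4.6). We obtain

$$
\Gamma_{B'}(s)\le2J_s+O\big(T+[X_{B',s}]_0^2+\mathbb E_i[X_{F_i,s}]_0^2\big).
$$

Since $b_s\ge-4T-\Gamma_{B'}(s)$, equations (4.8) and (4.9) give

$$
\int_0^{s_0}b_s\,ds\ge-c_0s_0T-c_0\int_0^{1/2}J_s\,ds,
$$

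where $c_0$ depends only on $d$. Choose $s_0=\min\{1/8,1/(2c_0)\}$ and $c_1=c_0+2$. The left side of (4.3) is then at least $T/2$, and (4.7) completes the proof. ∎

### 4.3 The capacity formula

We now realize the channel as a random-basis measurement, occasionally replaced by partial dephasing. The measurement supplies the conditional mutual information in Lemma 4.1. The partial dephasing increases the reserve by only a multiple of $\mu(B')$, with no logarithmic factor.

**Theorem 4.2.** For every $d\ge2$ there is $p_d<d/(d+1)$ such that

$$
C_\leftarrow(\mathcal D_{p,d})=\chi(\mathcal D_{p,d})=\ln d-S_p\qquad(p_d\le p\le1).
$$

*Proof.* The range $p\ge p_*$ is covered by [BN05]. Write $p=(1-\theta/2)p_*$ with $0<\theta<1$, and take $k,c_1,c_2$ from Lemma 4.1.

**The dilation and the reserve.** At each use, draw a Haar-random basis $(|x\rangle)_x$. Independently, set $a=1/2$ with probability $\theta$ and $a=0$ otherwise. Apply the isometry

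$$
|x\rangle_A\longmapsto|x\rangle_B|v_x\rangle_{F_1}\cdots|v_x\rangle_{F_k},
$$

where the unit vectors $v_x$ have pairwise inner products $a^{1/k}$. Complete dephasing in a Haar-random basis averages to $\mathcal D_{p_*,d}$, so this construction averages to $\mathcal D_{p,d}$. The random choices are not revealed to Alice or Bob.

Let $F_i'$ collect the earlier systems $F_i$ and a copy of every feedback symbol. A bar denotes the other $k-1$ fragments. Given the message and the random choices, the global state is pure. Define

$$
\mathcal R=\eta\,\mathbb E\,\mathbb E_i\,I(\text{Alice};B'|F_i')
=\eta\,\mathbb E\,\mathbb E_i\big[S(B'|F_i')+S(B'|\bar F_i')\big],\qquad \eta=\frac{r_pc_1}{1-\theta}.
$$

The outer expectation is over the random choices. This is a reserve, since a feedback symbol $Y$ satisfies $I(A';B'|F_i'Y)\le I(A';B'Y|F_i')$, and the latter is at most the value before the feedback step.

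Fix the earlier random choices. By the chain rule and strong subadditivity, one use increases the bracket in $\mathcal R$ by at most

$$
S(B|B'F_i)+S(B|B'\bar F_i)-I(B';F_i|F_i').\tag{4.11}
$$

**The case $a=0$.** The first two terms of (4.11) vanish. The basis and the outcome in $F_i$ allow one to prepare the output of $\mathcal D_{p_*,d}$. By data processing, the average of (4.11) over the basis is at most $-[\ell_*(F_i')-\ell_*(B'F_i')]$.

**The case $a=1/2$.** Drop the last term of (4.11). Measuring $B'$ can only increase the first two terms. Choose this measurement independently of the new basis. Write a conditional input as $\rho=(1-\delta)\phi+\delta\rho'$, where $\phi$ is pure and $\delta=1-\|\rho\|$.

The state on $BF_i$ is isometric to $\mathcal Z(\rho)=z\rho+(1-z)\operatorname{diag}\rho$, with $z\le2^{-1/k}$. Almost surely,

$$
\mathcal Z(\phi)\ge\lambda_\phi I,\qquad \lambda_\phi:=(1-2^{-1/k})\min_x|\langle x|\phi\rangle|^2>0.
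$$

Nonnegativity of relative entropy gives

$$
S(BF_i)_\rho\le-\operatorname{Tr}\mathcal Z(\rho)\ln\mathcal Z(\phi)\le(1-\delta)S(BF_i)_\phi+\delta\ln(1/\lambda_\phi).
$$

Concavity and purity give $S(\bar F_i)_\rho\ge(1-\delta)S(BF_i)_\phi$. The same inequalities hold with $F_i$ and $\bar F_i$ exchanged. Adding them yields

$$
S(B|F_i)_\rho+S(B|\bar F_i)_\rho\le2\delta\ln(1/\lambda_\phi).
$$

The Haar average $c_3=2\,\mathbb E\ln(1/\lambda_\phi)$ is finite and independent of $\phi$. Optimizing the measurement bounds the average of (4.11) by $c_3\mu(B')$.

**Combining the cases.** Equation (4.2) and Lemma 4.1 give

$$
\begin{aligned}
S(B|B')-\Delta\mathcal R-S_p
&\ge r_p\Big(\ell_*(B')+c_1\mathbb E_i[\ell_*(F_i')-\ell_*(B'F_i')]\Big)-\eta\theta c_3\mu(B')\\
&\ge r_p\Big(c_2-\frac{c_1c_3\theta}{1-\theta}\Big)\mu(B').
\end{aligned}
$$

This is nonnegative for $\theta\le c_2/(c_2+c_1c_3)$, a positive number depending only on $d$. Concavity of conditional entropy preserves the inequality when we average over the earlier random choices. Lemma 2.1 with $g=S_p$ proves the converse, and $\chi$ is achievable. ∎

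## 5 Discounted entanglement of formation for qubit channels

We now treat noise levels between the two preceding regimes, using the reserve $\eta E_{\rm F}(\text{Alice};\text{Bob})$. The choice $\eta=1$ gives Wilde's bound.

Before a use, choose an optimal pure decomposition of the state on $A'AB'$. For each member, choose a Kraus representation with index $Y$. This yields a pure decomposition of the output. Thus $\Delta E_{\rm F}$ is at most the average of

$$
S(BB'|Y)-S(B')=S(B|B')-I(Y;BB').
$$

By concavity of conditional entropy and convexity of $g$, inequality (2.3) follows if every state $\rho_{AB'}$ admits a choice of $Y$ with

$$
(1-\eta)S(B|B')+\eta I(Y;BB')\ge g(\rho_A).\tag{5.1}
$$

### 5.1 A strict improvement

**Theorem 5.1.** Let $\mathcal N$ have a qubit input and output. Suppose that no invertible matrices $S,T$ make $SKT$ diagonal for all its Kraus operators $K$. If $U_{\rm F}(\mathcal N)>\chi(\mathcal N)$, then $C_\leftarrow(\mathcal N)<U_{\rm F}(\mathcal N)$.

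In particular, this conclusion holds for $\mathcal D_{p,2}$ with $0<p<2/3$ and for $\mathcal A_\gamma$ with $0<\gamma<1$.

*Proof.* We first show that a classical bit $X$ correlated with the input always gives

$$
\max_YI(Y;BX)>j_{\mathcal N}(\rho),\qquad \rho=\rho_A.\tag{5.2}
$$

Correlation forces $\rho>0$. The channel is not entanglement breaking, since $U_{\rm F}>\chi$. Wootters' optimal decomposition [Wo98] of the reference–output state therefore consists of vectors with equal, positive concurrence. It corresponds to invertible Kraus operators $K_y$ attaining $j_{\mathcal N}(\rho)$.

If (5.2) failed, these operators would give $I(X;Y|B)=0$. Choose a conditional input $\rho^x\ne\rho$ and put $\rho'=(\rho^x+\rho)/2$. By Petz's theorem [P86], discarding $Y$ is reversible on the outputs of $\rho^x$ and $\rho$, and hence on that of $\rho'$.

For the positive definite outputs $\omega',\omega$ of $\rho',\rho$, the same theorem gives $\omega_{BY}'^{\,it}\omega_{BY}^{-it}=\omega_B'^{\,it}\omega_B^{-it}\otimes I_Y$. Continuing to $t=-i$ yields

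$$
K_y\rho'\rho^{-1}K_y^{-1}=\mathcal N(\rho')\mathcal N(\rho)^{-1}\qquad\text{for all }y.
$$

The matrix $\rho'\rho^{-1}$ has two distinct eigenvalues. Thus all $K_y$ are diagonal with respect to one pair of bases, contradicting the hypothesis.

Fix $0<\delta<U_{\rm F}-\chi$, and suppose that $I(B;B')\ge\delta$. Continuity of conditional entropy [AF04] gives $\|\rho_{AB'}-\rho_A\otimes\rho_{B'}\|_1\ge\delta'$, with $\delta'>0$ independent of $B'$. Expand this difference in Pauli matrices on $A$, and measure the sign of the coefficient with largest trace norm. The resulting bit satisfies $\|\rho_{AX}-\rho_A\otimes\rho_X\|_1\ge\delta'/3$.

Such states $\rho_{AX}$ form a compact set, and both sides of (5.2) are continuous. Hence there is $c>0$, independent of $B'$, such that

$$
I(B;B')\ge\delta\quad\Longrightarrow\quad\max_YI(Y;BB')\ge j_{\mathcal N}(\rho_A)+c.
$$

Choose $0<\eta<1$ with $2(1-\eta)\ln2\le\eta c$. Whether or not $I(B;B')\ge\delta$, inequality (5.1) then holds with $g=\eta\widehat j_{\mathcal N}+(1-\eta)(\widehat S_{\mathcal N}-\delta)$. By (2.1),

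$$
C_\leftarrow\le\eta U_{\rm F}+(1-\eta)(\chi+\delta)<U_{\rm F}.
$$

The depolarizing Kraus operators span all matrices, and $U_{\rm F}>\chi$ by [W26, Proposition 7.2]. For amplitude damping, $K_1K_0^{-1}$ is nonzero and nilpotent, so the matrix hypothesis holds. With $a=1-\gamma$ and $0<t<1$, strict concavity of $\mathsf H$ gives

$$
h(at)=\mathsf H\big(at(1-t)+a\gamma t^2\big)<\mathsf H(a/4)+\mathsf H(a\gamma t^2).
$$

The objective in (3.7) vanishes at $t=0$ and $t=1$. Thus $\chi(\mathcal A_\gamma)<\mathsf H(a/4)=U_{\rm F}(\mathcal A_\gamma)$. ∎

### 5.2 An explicit depolarizing bound

**Proposition 5.2.** For $0<p<2/3$, put $q=1-p$, $\kappa=1-3p/2$, and $\alpha=\kappa q^2/(\sqrt{\kappa q}+p/\sqrt2)^2$. Then

$$
C_\leftarrow(\mathcal D_{p,2})\le\max_{0\le r\le1}\Big\{\ln2-h\Big(\frac{1+qr}2\Big)+\alpha\,h\Big(\frac{1+r}2\Big)\Big\}.
$$

*Proof.* Realize the channel as the identity with probability $\kappa$. Otherwise, measure a uniformly chosen Pauli operator $\sigma_i$, with record $Y_0=(i,\pm)$. Put $\eta=\alpha/\kappa$ and $\beta=3\eta p/2$. The left side of (5.1) equals

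$$
S(B)-\alpha S(A)+\big[\alpha I(A;B')+\beta I(Y_0;B')-I(B;B')\big].
$$

We show that the bracket is nonnegative, assuming by continuity that $\rho_{AB'}>0$.

Put $X=\rho_{AB'}-\rho_A\otimes\rho_{B'}$ and $\rho_t=\rho_A\otimes\rho_{B'}+tX$. Each mutual information is the integral of (2.2), along the corresponding image of $\rho_t$, with weight $(1-t)\,dt$ on $[0,1]$.

For $Z=I\otimes z_0+\sum_{i=1}^3\sigma_i\otimes z_i$, define

$$
x=\operatorname{Re}\operatorname{Tr}XZ,\qquad y_1=\operatorname{Tr}\rho_t|Z|_s^2,\qquad y_2=\sum_{i=1}^3\operatorname{Tr}\rho_{B'}|z_i|_s^2.
$$

The objective in (2.2) for $B$ is at most $2qx-qy_1-py_2$. For $A$, the trial operator $aZ$ gives $2ax-a^2y_1$. For $Y_0$, the trial operator with blocks $\pm3a'z_i$ gives $2a'x-3a'^2y_2$.

Choose $a=\sqrt{q/\alpha}$ and $a'=\sqrt{p/(3\beta)}$. Then $\alpha a+\beta a'=q$, so the weighted sum of the last two objectives is $2qx-qy_1-py_2$. The bracket is therefore nonnegative. Apply Lemma 2.1 with the constant $g=\min_\rho[S(\mathcal D_{p,2}(\rho))-\alpha S(\rho)]$. ∎

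At $p=0.1$ we have $\alpha<0.7704$. Replace $\alpha$ by this upper value and use $h(\frac{1+r}2)=\ln2-\sum_{j\ge1}r^{2j}/(2j(2j-1))$. All coefficients after the quadratic one are negative. The maximum is therefore at most

$$
0.7704\ln2+\max_{0\le u\le1}\big(0.0198u-0.0095u^2-0.0079u^3\big)<0.781\ln2.
$$

The corresponding value of $U_{\rm F}$ is approximately $0.7897\ln2$ [W26, Table 1].

## 6 Conclusion

### 6.1 Summary

Valuing stored correlations through the environment shows that feedback adds only $O(\varepsilon)$ to the Holevo information when one Kraus operator has weight $1-\varepsilon$ and the dimensions are fixed. Dividing the environment into fragments gives the exact depolarizing feedback capacity on an interval below the entanglement-breaking threshold, in every dimension. Discounting the entanglement term shows that $U_{\rm F}$ is strictly larger than the capacity throughout the nontrivial ranges of its two principal qubit examples.

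### 6.2 Directions for further work

The proof of Lemma 4.1 was not optimized and should be expected to give a short interval. It remains open whether $C_\leftarrow(\mathcal D_{p,2})=\chi(\mathcal D_{p,2})$ for every $p$. We also do not know whether the $O(\varepsilon)$ term in Theorem 3.6 can be removed at sufficiently low noise, or whether these bounds are strong-converse rates.
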